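\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage{paralist}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\intr}{\operatorname{int}}

\title[A barrier for convex polynomials]{A Lee--Sidford type barrier and fractional programs with convex polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $K\subset\R^n$ be a bounded set defined by $m$ convex polynomial inequalities of degree at most $2d$ that satisfy the Slater condition.
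We construct a deterministically computable self-concordant barrier for $K$ with parameter $O(d^{O(1)}n\log^8(2mn))$.
For fixed degree, this is optimal in the worst case up to the logarithmic factor.
Together with the Charnes--Cooper transformation, the barrier gives a method for minimizing over $K$ the ratio of a convex polynomial that is nonnegative on $K$ and a concave polynomial that is positive on $K$.
Given an interior point and a bound $R$ on the scales of the problem, the method reaches accuracy $\varepsilon$ in $O(d^{O(1)}\sqrt n\log^5(2mn)\log(R/\varepsilon))$ steps.
In the real-number model and for fixed degree, a step costs nearly linear time in the dense input size, plus two products of $n\times n$ matrices.
Neither SOS-convexity nor a rank condition is required.
\end{abstract}

\keywords{Fractional programs; convex polynomials; self-concordant barrier; Charnes--Cooper transformation; path following.}

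\maketitle

\section{Introduction}\label{sec:1}

A fractional program asks for the smallest value of a ratio, such as cost per unit of output, over a set of admissible decisions.
We consider
\begin{equation}\label{FP}
r^*:=\min_{x\in K}\frac{f(x)}{g(x)},\qquad K:=\{x\in\R^n\mid h_i(x)\le0,\ i=1,\ldots,m\},\tag{FP}
\end{equation}
where $f,-g,h_1,\ldots,h_m$ are polynomials of degree at most $2d$ that are convex on $\R^n$, and $f\ge0$, $g>0$ on $K$.

Two classical devices reduce \eqref{FP} to convex optimization.
Dinkelbach's method \cite{Dink} leads to a sequence of convex programs.
The Charnes--Cooper transformation (CCT) \cite{CC,Schaible} leads to one, written in terms of the perspectives of the data.
In both cases a solver for the convex problem still has to be supplied.

Yang, Jiao, and Lee \cite{YJL} use semidefinite programming for this purpose.
When the data are SOS-convex, they obtain an exact semidefinite program.
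For general convex polynomials they obtain a hierarchy of growing size that converges asymptotically, and they extract a solution under a rank-one condition.
Their paper is our starting point: we ask how efficiently the transformed problem can be solved when the data are merely convex.

Cutting-plane methods apply to every convex program.
The best ones need about $n$ separation calls per digit of accuracy \cite{Vaidya,JLSW}, and in our setting each call may read all the data.
Slot, Steurer, and Wiedmer \cite{SSW} proved solution bounds that make the ellipsoid method polynomial in the bit model for minimizing a convex polynomial over a polyhedron.

Interior-point methods need about $\sqrt\nu$ iterations per digit, where $\nu$ is the parameter of a self-concordant barrier for the feasible set \cite{NN}.
Freund, Jarre, and Schaible \cite{FJS} showed how such a barrier passes through the CCT.
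The universal and entropic barriers \cite{NN,BE} have $\nu=O(n)$, but they are defined by integrals over convex bodies, for which no deterministic polynomial-time evaluation is known.
For polytopes, Lee and Sidford \cite{LS} answered a question of Nesterov and Nemirovskii by constructing a deterministically computable barrier with $\nu=O(n\log^5m)$.
Song and Zhang \cite{SZ} recently gave a matrix version for semidefinite programs; see \cite{Anst} for an earlier volumetric barrier for convex quadratic constraints.
To our knowledge, no result of Lee--Sidford type has been available for general convex polynomials of degree four or more.
The present paper proves one in every degree.

There are two difficulties.
First, there is no logarithmic barrier to start from: no positive multiple of $-\log(1-x^4)$ is self-concordant.
The Hessian of a convex polynomial at one point need not describe its shape nearby.
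Second, the constraints must be reweighted so that their total weight is $O(n)$.
The weights then depend on gradients that move with $x$, and this motion can destroy convexity.

We deal with both by averaging.
To a point $x$ and a matrix $\Sigma\succ0$ we attach a mixture of Gaussian measures centered at $x$, and we let $a_i(x,\Sigma)$ be the mean of $-h_i$ under this measure.
It is an explicit polynomial in $(x,\Sigma)$.
The barrier is a multiple of
\begin{equation}\label{eq:intro}
\Phi(x)=\min_{\Sigma}\left\{\frac1p\sum_{i=1}^m\left(\frac{h_i(x)^2+\nabla h_i(x)^T\Sigma\nabla h_i(x)}{16\beta^2\,a_i(x,\Sigma)^2}\right)^{p/2}-\frac12\log\det\Sigma\right\},
\end{equation}
where $\beta$ depends only on $d$, and $p$ is of order $\log(2mn)$ for fixed $d$.
Softening an inscribed ellipsoid problem with a power of order $\log m$ is the idea of \cite{LS}.
Averaging a convex function over a Gaussian and subtracting a log-determinant is familiar from variational inference \cite{CB}.
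What joins the two here is a set of inequalities for convex polynomials whose constants are polynomial in the degree and lose at most a factor $\log(2n)$ in the dimension.

\subsection*{Contributions}
Suppose that $K$ is bounded and satisfies the Slater condition.
Put
\[
L:=\lceil\log_2(2mn)\rceil,\qquad N:=m\binom{n+2d}{n},
\]
so that $N$ is the size of the dense input up to a factor $3$.
Below, $C$ is an absolute constant.
\begin{enumerate}[\upshape (i)]
\item A multiple of \eqref{eq:intro} is a self-concordant barrier for $K$ with parameter at most $Cd^CnL^8$ (Theorem~\ref{thm:barrier}).
\item At a point with known inscribed and circumscribed balls, its value and gradient can be approximated deterministically.
The number of arithmetic operations is polynomial in $N$ and in the logarithms of the radii and the accuracy (Proposition~\ref{prop:eval}).
\item Given an interior point and a number $R$ as in assumption {\bf (A3)} below, a feasible $\varepsilon$-optimal solution of \eqref{FP} is found in $Cd^C\sqrt n\,L^5\log(R/\varepsilon)$ explicit steps (Theorem~\ref{thm:FP}).
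For fixed $d\ge2$ the total is $\sqrt n\,N\log(R/\varepsilon)$ arithmetic operations up to a power of $L$.
The corresponding bound for cutting-plane methods has $n$ in place of $\sqrt n$.
Taking $g=1$ covers convex polynomial programming over $K$.
\end{enumerate}

Section~\ref{sec:2} fixes notation and recalls the facts we use.
Section~\ref{sec:3} proves the inequalities for averages.
The barrier is constructed in Section~\ref{sec:4}, which ends with an example.
Section~\ref{sec:5} contains the algorithm, and Section~\ref{sec:6} gives concluding remarks.

\section{Preliminaries}\label{sec:2}

\subsection{Basic notation}
Throughout, $n,m,d\ge1$.
We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\B(x,r)$ for a closed ball.
The space $S^n$ of symmetric matrices carries the L\"owner order $\preceq$.
The notation $X\lesssim Y$ means that $X\le Cd^CY$ for an absolute constant $C$; for symmetric matrices it refers to $\preceq$.
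In particular, it never hides a dependence on $n$, $m$, or the coefficients of the data.

\subsection{Self-concordant barriers}

\begin{definition}
Let $K$ be a closed convex set with nonempty interior, and let $\nu\ge1$.
A convex $C^3$ function $F$ on $\intr K$ is a \emph{self-concordant barrier with parameter $\nu$} if it tends to $+\infty$ at the boundary of $K$ and, for all $x\in\intr K$ and all directions $k$,
\[
|D^3F(x)[k,k,k]|\le2\,D^2F(x)[k,k]^{3/2},\qquad DF(x)[k]^2\le\nu\,D^2F(x)[k,k].
\]
\end{definition}

\begin{lemma}\label{lem:sc}
Let $F$ be a self-concordant barrier with parameter $\nu$ for a compact convex set $K$.
\begin{enumerate}[\upshape (i)]
\item {\rm\cite[Theorem 4.2.5]{Nes}} If $x,x+k\in\intr K$ and $DF(x)[k]\ge0$, then $D^2F(x)[k,k]^{1/2}\le\nu+2\sqrt\nu$.
\item {\rm\cite[Proposition 5.1.4]{NN}, \cite{FJS}} For suitable absolute constants $c_1,c_2>0$, the function $c_1(F(x/t)-c_2\nu\log t)$ is a self-concordant barrier with parameter $O(\nu)$ for the closure of $\{(x,t)\mid t>0,\ x/t\in K\}$.
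\end{enumerate}
\end{lemma}

\subsection{Real polynomials}
For a univariate polynomial $q$, let $\|q\|_\infty:=\max_{[-1,1]}|q|$.

\begin{lemma}\label{lem:markov}
Let $q$ be a univariate polynomial of degree at most $2d$.
Then $\|q'\|_\infty\le4d^2\|q\|_\infty$.
If $q$ is also even and nonnegative, then
\[
\|q\|_\infty\le32d^2\int_0^1q(t)\,dt,\qquad \|q\|_\infty\lesssim\int_0^1t^2q(t)\,dt.
\]
\end{lemma}

\begin{proof}
The first assertion is Markov's inequality \cite[Section 5.1]{BorE}.
It implies that a nonnegative $q$ is at least $\|q\|_\infty/2$ on a subinterval of $[-1,1]$ of length $l=1/(8d^2)$.
Integrate over this interval, on which the integral of $t^2$ is at least $l^3/12$.
\end{proof}

Let $\xi$ be a standard Gaussian vector in $\R^n$, and put $\|Z\|_{L^t}:=(\E|Z(\xi)|^t)^{1/t}$.
We use integration by parts, $\E[\xi_jZ(\xi)]=\E[\partial_jZ(\xi)]$.
We also use the hypercontractive inequality \cite[Chapter 5]{Janson}: if $Z$ is a polynomial of degree at most $k$ and $t\ge2$, then
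\begin{equation}\label{eq:hyper}
\|Z\|_{L^t}\le(t-1)^{k/2}\|Z\|_{L^2}.
\end{equation}
The next lemma is a standard consequence.

\begin{lemma}\label{lem:tilt}
Let $P$ be a nonnegative polynomial on $\R^n$ of degree at most $2d$, and let $Z$ be a polynomial of degree at most $k$.
Then
\[
|\E[Z(\xi)P(\xi)]|\le3(4d)^{k/2}\|Z\|_{L^2}\,\E P(\xi).
\]
\end{lemma}

\begin{proof}
H\"older's inequality gives $\|P\|_{L^2}\le\|P\|_{L^1}^{1/3}\|P\|_{L^4}^{2/3}$, and \eqref{eq:hyper} gives $\|P\|_{L^4}\le3^d\|P\|_{L^2}$.
Hence $\|P\|_{L^2}\le3^{2d}\|P\|_{L^1}$.
If $t'$ is the exponent conjugate to $4d$, then
\[
\|P\|_{L^{t'}}\le\|P\|_{L^1}^{1-1/(2d)}\|P\|_{L^2}^{1/(2d)}\le3\,\E P(\xi).
\]
Now apply H\"older's inequality to $ZP$, and \eqref{eq:hyper} with $t=4d$.
\end{proof}

\section{Averages of Convex Polynomials}\label{sec:3}

Let $\zeta$ be the product of $\xi$ and an independent scalar that is uniform on $[0,1]$.
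Its law is invariant under orthogonal maps.
For a polynomial $q$ on $\R^n$, define its \emph{average} and its \emph{jet} by
\[
\cA q:=\E q(\zeta)=\int_0^1\E q(t\xi)\,dt,\qquad \cJ q:=(q(0),\nabla q(0))\in\R^{n+1}.
\]
Note that $t\mapsto\E q(t\xi)$ is an even polynomial.
For $v=(u,U)\in\R^n\times S^n$, put
\[
\|v\|^2:=\|u\|^2+\|U\|_F^2,\qquad w_v(y):=u+Uy.
\]
Finally, fix $\beta:=1000\,d^5$.

The average of a nonnegative polynomial controls its jet, with no dependence on $n$.
This is the reason for mixing the scales: for a single Gaussian it fails, as $(\|y\|^2-n)^2$ shows.

\begin{lemma}\label{lem:nonneg}
Let $P$ be a nonnegative polynomial on $\R^n$ of degree at most $2d$.
\begin{enumerate}[\upshape (i)]
\item $\|\cJ P\|\le\beta\cA P$, and $P(y)\le\beta\cA P$ whenever $\|y\|\le1/(8d^3)$.
\item $|\cA(w_v^T\nabla P)|+\|\cJ(w_v^T\nabla P)\|\lesssim\|v\|\,\cA P$.
\end{enumerate}
\end{lemma}

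\begin{proof}
Let $e$ be a unit vector.
Let $\mathrm{He}_k$ be the monic Hermite polynomial of degree $k$, whose Gaussian $L^2$ norm is $\sqrt{k!}$.
Integration by parts gives
\[
q_k(t):=\E[\mathrm{He}_k(e^T\xi)P(t\xi)]=t^k\,\E(\partial_e^kP)(t\xi).
\]
By Lemmas~\ref{lem:tilt} and~\ref{lem:markov}, $\|q_k\|_\infty\le3(4d)^{k/2}\sqrt{k!}\cdot32d^2\cA P$.
The polynomial $q_k$ has degree at most $2d$ and vanishes to order at least $k$ at $0$.
Taylor's formula and Markov's inequality therefore give $|q_k(t)|\le|t|^k(4d^2)^k\|q_k\|_\infty/k!$ on $[-1,1]$.
Thus
\begin{equation}\label{eq:der}
|\E(\partial_e^kP)(t\xi)|\le96d^2(8d^3)^k\cA P,\qquad |t|\le1,\ k\ge0.
\end{equation}
Taking $t=0$ and $k=0,1$ proves the first part of (i).
Summing the Taylor series of $P$ at $0$ proves the second.

For (ii), we have
\[
\cJ(w_v^T\nabla P)=\bigl(u^T\nabla P(0),\ U\nabla P(0)+\nabla^2P(0)u\bigr),
\]
which is bounded by \eqref{eq:der} with $t=0$ and $k=1,2$.
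Integration by parts gives
\[
\cA(w_v^T\nabla P)=\int_0^1\E(\partial_uP)(t\xi)\,dt+\int_0^1\E\bigl[(\xi^TU\xi-\tr U)P(t\xi)\bigr]dt.
\]
The first term is bounded by \eqref{eq:der}.
The second is bounded by Lemma~\ref{lem:tilt}, since $\xi^TU\xi-\tr U$ has $L^2$ norm $\sqrt2\|U\|_F$.
\end{proof}

Now let $h$ be a convex polynomial of degree at most $2d$.
We attach to it
\[
b:=\nabla h(0),\quad \tau:=\cA h-h(0),\quad H(t):=\E\nabla^2h(t\xi),\quad H:=\int_0^1t^2H(t)\,dt.
\]
Its derivatives under an affine motion of the argument are the polynomials
\[
h_v^{(k)}(y):=\frac{d^k}{dt^k}\Big|_{t=0}h\bigl(y+tw_v(y)\bigr)=D^kh(y)[w_v(y),\ldots,w_v(y)].
\]
By convexity, $h_v^{(2)}$ is nonnegative, and its degree is at most $2d$.
Hence
\[
Q(v):=\cA h_v^{(2)}
\]
is a positive semidefinite quadratic form in $v$.
Both $H$ and $Q$ depend linearly on $h$.
Part (i) of the next lemma is in the spirit of the quadrature bound for Hessians in \cite{ACZ}.

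\begin{lemma}\label{lem:convex}
With this notation, the following statements hold.
\begin{enumerate}[\upshape (i)]
\item $0\preceq H(t)\lesssim H$ for $|t|\le1$, and $0\le\tau\le\tr H\lesssim\tau$.
\item With $c:=\E\nabla h(\zeta)-b$, we have
\[
\cA h_v^{(1)}=(b+c)^Tu+\tr(HU),\qquad \cJ h_v^{(1)}=\bigl(b^Tu,\ Ub+H(0)u\bigr),
\]
and $(c^Tu)^2+\|H(0)u\|^2\lesssim\tau\,u^THu$.
\item $\|\cJ h_v^{(2)}\|\le\beta Q(v)$, $\ Q(u,0)\ge u^THu$, and $Q(v)\lesssim\log(2n)\|H\|\,\|v\|^2$.
\item If $\|v\|\le1$ and $v^+:=(Uu,U^2)$, then $\|v^+\|\le1$ and
\[
|\cA h_v^{(3)}|+\|\cJ h_v^{(3)}\|\lesssim Q(v)+Q(v^+).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first claim is Lemma~\ref{lem:markov} for the polynomial $u^TH(t)u$.
The polynomial $\psi(t):=\E h(t\xi)-h(0)$ is even and convex and vanishes at $0$, so it is nonnegative.
Moreover, $\psi'(t)=t\tr H(t)$ and $\tau=\int_0^1\psi$.
Thus $\tr H=\int_0^1t\psi'(t)\,dt=\psi(1)-\tau$.
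Convexity gives $\psi(1)\ge2\tau$, and Lemma~\ref{lem:markov} gives $\psi(1)\le32d^2\tau$.

(ii) The two formulas follow from $h_v^{(1)}=w_v^T\nabla h$ and integration by parts.
The Cauchy--Schwarz inequality gives
\[
\Big|\frac d{dt}\E\,u^T\nabla h(t\xi)\Big|^2=\bigl|\E\,u^T\nabla^2h(t\xi)\xi\bigr|^2\le u^TH(t)u\cdot\psi''(t).
\]
Integrating, and using $\psi'(0)=0$ and $\psi'(1)=\tr H(1)$, we obtain
\[
(c^Tu)^2\le\tr H(1)\int_0^1u^TH(t)u\,dt.
\]
Also $\|H(0)u\|^2\le\tr H(0)\cdot u^TH(0)u$.
Now apply (i).

(iii) The first inequality is Lemma~\ref{lem:nonneg}(i).
Since $Q(u,0)=\int_0^1u^TH(t)u\,dt$, we have $u^THu\le Q(u,0)\lesssim u^THu$.

Let $\Pi$ be an orthogonal projection of rank $k$, and put $\psi_\Pi(t):=\E h(\zeta+(t-1)\Pi\zeta)$.
This polynomial is convex.
It is even, because the law of $\zeta$ is invariant under $I-2\Pi$.
Hence $\|\psi_\Pi'\|_\infty=\psi_\Pi'(1)=\tr(H\Pi)$, and Markov's inequality yields
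\[
Q(0,\Pi)=\psi_\Pi''(1)\le4d^2\tr(H\Pi)\le4d^2\|H\|\,k.
\]
Let $U\succeq0$ have eigenvalues $\lambda_1\ge\cdots\ge\lambda_n$, and put $\lambda_{n+1}:=0$.
Then $U=\sum_k(\lambda_k-\lambda_{k+1})\Pi_k$ with $\Pi_k$ an orthogonal projection of rank $k$.
Since $\sqrt Q$ is a seminorm,
\[
\sqrt{Q(0,U)}\le2d\|H\|^{1/2}\sum_{k=1}^n\lambda_k\bigl(\sqrt k-\sqrt{k-1}\bigr)\le2d\|H\|^{1/2}\|U\|_F\Big(\sum_{k=1}^n\frac1k\Big)^{1/2}.
\]
For general $v$, split $U$ into its positive and negative parts and use the triangle inequality again.

(iv) We have $\|v^+\|\le\|U\|\|v\|\le1$ and $w_{v^+}=Uw_v$.
Differentiating $h_v^{(2)}$ along $w_v$ gives $w_v^T\nabla h_v^{(2)}=h_v^{(3)}+2D^2h[w_v,w_{v^+}]$, that is,
\[
h_v^{(3)}=w_v^T\nabla h_v^{(2)}-\tfrac12h^{(2)}_{v+v^+}+\tfrac12h^{(2)}_{v-v^+}.
\]
Apply Lemma~\ref{lem:nonneg} to the three terms, and use $Q(v+v^+)+Q(v-v^+)=2Q(v)+2Q(v^+)$.
\end{proof}

\section{A Barrier for Convex Polynomial Inequalities}\label{sec:4}

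Let $K$ be as in \eqref{FP}.
From now on we make the following assumption.
\begin{itemize}
\item[\textbf{(A1)}] $K$ is bounded, and some point satisfies all the inequalities $h_i\le0$ strictly.
\end{itemize}
By convexity, $\intr K$ is then exactly the set on which all the $h_i$ are negative.

For $z=(x,\Sigma)$ with $\Sigma\succ0$, define
\[
a_i(z):=-\E h_i(x+\Sigma^{1/2}\zeta),\qquad \sigma_i(z):=\bigl(h_i(x)^2+\nabla h_i(x)^T\Sigma\nabla h_i(x)\bigr)^{1/2}.
\]
By orthogonal invariance, $\Sigma^{1/2}$ may be replaced by any square matrix $A$ with $AA^T=\Sigma$.
Explicitly,
\begin{equation}\label{eq:heat}
a_i(z)=-\sum_{k=0}^d\frac{1}{(2k+1)\,2^kk!}\Big(\sum_{j,l}\Sigma_{jl}\partial_j\partial_l\Big)^kh_i(x).
\end{equation}
Let $\cD:=\{(x,\Sigma)\mid\Sigma\succ0,\ a_i(x,\Sigma)>0\text{ for all }i\}$.
Jensen's inequality gives $h_i(x)\le-a_i(z)$, so $x\in\intr K$ whenever $z\in\cD$.
On $\cD$ we put
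\[
r_i:=\frac{\sigma_i}{4\beta a_i},\qquad \Psi:=\frac1p\sum_{i=1}^mr_i^p-\frac12\log\det\Sigma,
\]
where the even integer $p\ge2L$ will be fixed in Proposition~\ref{prop:key}.

At a point $z\in\cD$ we apply Section~\ref{sec:3} to the polynomials $y\mapsto h_i(x+\Sigma^{1/2}y)$.
We write $b_i,c_i,\tau_i,H_i,Q_i$ for the resulting objects.
Since $|h_i(x)|=a_i+\tau_i$,
\begin{equation}\label{eq:sigma}
\sigma_i^2=(a_i+\tau_i)^2+\|b_i\|^2.
\end{equation}

\begin{lemma}\label{lem:proper}
Let $z=(x,\Sigma)\in\cD$ and $\bar r:=\max_ir_i(z)$.
Then $x+\Sigma^{1/2}y\in K$ whenever $\|y\|\le1/(\beta^3\bar r)$.
Moreover, the sublevel sets of $\Psi$ are compact subsets of $\cD$.
\end{lemma}

\begin{proof}
Fix $i$, drop it from the notation, and let $h(y):=h_i(x+\Sigma^{1/2}y)$.
The polynomial $h(y)-h(0)-b^Ty$ is nonnegative and has average $\tau$.
By Lemma~\ref{lem:nonneg}(i) and \eqref{eq:sigma}, $h(y)\le h(0)+2\beta\sigma$ for $\|y\|\le1/(8d^3)$.
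With $t:=a/(2\beta\sigma)=1/(8\beta^2r)\le1$, convexity gives $h(ty)\le h(0)+a\le0$ for these $y$.
Since $64d^3\le\beta$, the first claim follows.

It implies $\|\Sigma\|^{1/2}\le\beta^3\bar r\operatorname{diam}K$, and hence $\Psi\ge\bar r^p/p-n\log(\beta^3\bar r\operatorname{diam}K)$.
On a sublevel set, therefore, $\bar r$ and $\|\Sigma\|$ are bounded and $\det\Sigma$ is bounded away from $0$.
By the first claim, $x$ then stays in a compact subset of $\intr K$.
So $a_i\ge|h_i(x)|/(4\beta\bar r)$ is bounded away from $0$ as well.
\end{proof}

For $v=(u,U)$, consider the curve
\begin{equation}\label{eq:curve}
z(t):=\bigl(x+t\Sigma^{1/2}u,\ \Sigma^{1/2}(I+tU)^2\Sigma^{1/2}\bigr).
\end{equation}
Primes will denote derivatives at $t=0$ along this curve, and we write $\Psi_v',\Psi_v'',\Psi_v'''$ for those of $\Psi$.
If $h(y)=h_i(x+\Sigma^{1/2}y)$, then $-a_i(z(t))$ is the average of $h(y+tw_v(y))$, and $\sigma_i(z(t))$ is the norm of its jet.
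Define
\[
\omega_i:=r_i^p,\qquad \Gamma_i:=\frac{H_i}{a_i}+\frac{b_ib_i^T}{\sigma_i^2}\succeq0,\qquad W:=\sum_{i=1}^m\omega_i\Gamma_i.
\]
By Lemma~\ref{lem:convex}(ii), the linear form $\ell_i(v):=(\log r_i)'$ is
\begin{equation}\label{eq:ell}
\ell_i(v)=\tr(\Gamma_iU)+\Big(\frac1{a_i}+\frac{h_i(x)}{\sigma_i^2}\Big)b_i^Tu+\frac{c_i^Tu}{a_i}+\frac{b_i^TH_i(0)u}{\sigma_i^2}.
\end{equation}
The first three derivatives of $-\frac12\log\det\Sigma$ along \eqref{eq:curve} are $-\tr U$, $\|U\|_F^2$, and $-2\tr U^3$.
In particular,
\begin{equation}\label{eq:grad}
\Psi'_{(0,U)}=\tr\bigl((W-I)U\bigr),
\end{equation}
so $\Sigma$ is a critical point of $\Psi(x,\cdot)$ if and only if $W=I$.

The following proposition is the main estimate of the paper.
It does not assert that $\Psi$ is convex everywhere, but it controls $\Psi$ wherever $W$ is close to $I$.

\begin{proposition}\label{prop:key}
Let $p:=2C_0d^{C_0}L$, where $C_0$ is a sufficiently large absolute integer.
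There are rational numbers $\alpha\in(0,1]$, $\Lambda\ge3$, and $\Theta\ge\sqrt n$, depending only on $n,m,d$, with
\[
1/\alpha\lesssim L,\qquad\Lambda\lesssim L,\qquad\Theta\lesssim\sqrt n,
\]
such that the following statements hold at every $z\in\cD$ with $W\preceq2I$ and for every $v=(u,U)$.
\begin{enumerate}[\upshape (i)]
\item $r_i\le2$ for all $i$.
\item $|\Psi'_{(u,0)}|\le\Theta\|u\|$, $\ |\Psi_v''|\le\Lambda\|v\|^2$, and $|\Psi_v'''|\lesssim L^2\|v\|^3$.
\item If $u=0$ or $W\succeq\frac12I$, then $\Psi_v''\ge\alpha\|v\|^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Until $C_0$ is chosen at the end, all implied constants are independent of $p$.
Call the index $i$ \emph{heavy} if $r_i\ge\frac12$, that is, if $\sigma_i\ge2\beta a_i$, and \emph{light} otherwise.
Since $p\ge2L$ and $2^L\ge2mn$,
\begin{equation}\label{eq:light}
\sum_{\rm light}\omega_i\le m2^{-p}\le\frac{2^{-p/2}}{2n}\le\frac1{pn}.
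\end{equation}

(i) Let $i$ be heavy.
If $\tau_i\ge a_i$, then $\tr\Gamma_i\ge1$ by Lemma~\ref{lem:convex}(i).
Otherwise $a_i+\tau_i\le\sigma_i/2$, and \eqref{eq:sigma} gives $\tr\Gamma_i\ge\|b_i\|^2/\sigma_i^2\ge\frac34$.
Since $\tr W\le2n$, this and \eqref{eq:light} yield
\begin{equation}\label{eq:total}
\sum_i\omega_i\le4n.
\end{equation}
Hence $r_i\le(4n)^{1/p}\le2$.
For later use, this and Lemma~\ref{lem:convex}(i) give, for all $i$,
\begin{equation}\label{eq:comp}
\max\{a_i,\tau_i\}\le\sigma_i\le8\beta a_i,\qquad\tr H_i\lesssim a_i,\qquad\tr\Gamma_i\lesssim1.
\end{equation}

(ii) Put $E_i(v):=u^T\Gamma_iu+\tr(\Gamma_iU^2)$.
Then $E_i(v)\lesssim\|v\|^2$ by \eqref{eq:comp}.
Moreover,
\begin{equation}\label{eq:sums}
\sum_i\omega_iE_i(v)\le2\|v\|^2,\qquad\sum_i\omega_i\frac{Q_i(v)}{a_i}\lesssim L\|v\|^2.
\end{equation}
The first inequality follows from $W\preceq2I$.
The second is Lemma~\ref{lem:convex}(iii) for the single convex polynomial $\sum_i(\omega_i/a_i)h_i(x+\Sigma^{1/2}y)$, whose matrix $H$ satisfies $H\preceq W$.

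By homogeneity we may assume that $\|v\|\le1$.
With $h(y)=h_i(x+\Sigma^{1/2}y)$, let $\epsilon_k:=(|\cA h_v^{(k)}|+\|\cJ h_v^{(k)}\|)/a_i$.
Lemma~\ref{lem:convex}, \eqref{eq:comp}, and the inequality $\tr(H_iU)^2\le\tr H_i\cdot\tr(H_iU^2)$ give
\begin{equation}\label{eq:eps}
\epsilon_1^2\lesssim E_i(v),\qquad\epsilon_2\lesssim\frac{Q_i(v)}{a_i},\qquad\epsilon_3\lesssim\frac{Q_i(v)+Q_i(v^+)}{a_i}.
\end{equation}
In particular, $\epsilon_1\lesssim1$.
For $k\le3$, the $k$th derivative of $\log\|\cdot\|$ at a vector of norm $\sigma_i\ge a_i$ has norm $O(a_i^{-k})$, in any dimension.
The chain rule therefore gives
\[
|\ell_i|\lesssim\epsilon_1,\qquad|(\log r_i)''|\lesssim\epsilon_1^2+\epsilon_2,\qquad|(\log r_i)'''|\lesssim\epsilon_1^3+\epsilon_1\epsilon_2+\epsilon_3.
\]
The first three derivatives of $r_i^p/p$ are $\omega_i$ times
\[
\ell_i,\qquad p\ell_i^2+(\log r_i)'',\qquad p^2\ell_i^3+3p\ell_i(\log r_i)''+(\log r_i)''',
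\]
respectively.
Summing over $i$ with \eqref{eq:sums}, we obtain $|\Psi_v''|\lesssim p+L$ and $|\Psi_v'''|\lesssim p^2+pL$.
By the Cauchy--Schwarz inequality and \eqref{eq:total},
\[
|\Psi'_{(u,0)}|^2\le4n\sum_i\omega_i\ell_i(u,0)^2\lesssim n\|u\|^2.
\]
This proves (ii) once $C_0$ is fixed.

(iii) Put $X_i:=\sigma_i'/\sigma_i$, so that $a_i'/a_i=X_i-\ell_i$.
We have $a_i''=-Q_i(v)$.
Since the Euclidean norm is convex, Lemma~\ref{lem:convex}(iii) gives $\sigma_i''\ge-\beta Q_i(v)$.
Hence
\begin{align*}
p\ell_i^2+(\log r_i)''&=(p+1)\ell_i^2-2X_i\ell_i+\frac{\sigma_i''}{\sigma_i}+\frac{Q_i(v)}{a_i}\\
&\ge\ell_i^2-\frac{X_i^2}p+\Big(\frac1{a_i}-\frac\beta{\sigma_i}\Big)Q_i(v).
\end{align*}
The last coefficient is at least $1/(2a_i)$ for heavy $i$, and at least $-\beta/a_i$ for light $i$.
Define the positive semidefinite quadratic form
\[
T(v):=\|U\|_F^2+\sum_{\rm heavy}\omega_i\Big(\ell_i(v)^2+\frac{Q_i(v)}{2a_i}\Big).
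\]
By \eqref{eq:eps} and \eqref{eq:sums}, $\sum_i\omega_iX_i^2\lesssim\|v\|^2$.
By \eqref{eq:light} and \eqref{eq:comp}, the matrix $W_0:=\sum_{\rm light}\omega_i\Gamma_i$ has norm $\lesssim1/(pn)$.
The argument for \eqref{eq:sums}, restricted to the light indices, then gives $\sum_{\rm light}\omega_iQ_i(v)/a_i\lesssim\|v\|^2/p$.
Altogether,
\begin{equation}\label{eq:T}
T(v)-\Psi_v''\lesssim\|v\|^2/p.
\end{equation}

We claim that $\|v\|^2\lesssim L\,T(v)$.
Since $\|U\|_F^2\le T(v)$, only $\|u\|$ has to be bounded, and we may assume that $W\succeq\frac12I$.
For heavy $i$, the coefficient of $b_i^Tu$ in \eqref{eq:ell} is at least $1/a_i-1/\sigma_i\ge1/\sigma_i$.
The squares of the last two terms of \eqref{eq:ell} are $\lesssim u^TH_iu/a_i$, by Lemma~\ref{lem:convex}(ii) and \eqref{eq:comp}.
Together with $u^TH_iu\le Q_i(u,0)$, this gives
\[
u^T\Gamma_iu\lesssim\ell_i(u,0)^2+Q_i(u,0)/a_i.
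\]
For $C_0$ large, $W_0\preceq\frac14I$, and so $\frac14\|u\|^2\le u^T(W-W_0)u\lesssim T(u,0)$.
On the other hand, \eqref{eq:sums} and $\ell_i^2\lesssim E_i$ give $T(0,U)\lesssim L\|U\|_F^2\le L\,T(v)$.
Therefore
\[
\|u\|^2\lesssim T(u,0)\le2T(v)+2T(0,U)\lesssim L\,T(v),
\]
as claimed.
With \eqref{eq:T}, we get $T(v)-\Psi_v''\lesssim(L/p)T(v)$.
For $C_0$ large, it follows that $\Psi_v''\ge T(v)/2$, and the claim proves (iii).
\end{proof}

We keep this value of $p$.
For $x\in\intr K$, let
\[
\Phi(x):=\min\{\Psi(x,\Sigma)\mid(x,\Sigma)\in\cD\}.
\]

\begin{theorem}\label{thm:barrier}
Let $h_1,\ldots,h_m$ be convex polynomials on $\R^n$ of degree at most $2d$, and assume {\bf (A1)}.
\begin{enumerate}[\upshape (i)]
\item For every $x\in\intr K$, the function $\Psi(x,\cdot)$ has exactly one critical point $\Sigma(x)$.
It is the minimizer, and it depends smoothly on $x$.
\item For all $x\in\intr K$ and $k\in\R^n$,
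\[
D^2\Phi(x)[k,k]\ge\alpha\,k^T\Sigma(x)^{-1}k,\qquad D\Phi(x)[k]^2\le\frac{\Theta^2}\alpha D^2\Phi(x)[k,k].
\]
\item For a number $1\le M\lesssim L^7$ depending only on $n,m,d$, the function $F:=M\Phi$ is a self-concordant barrier for $K$ with parameter $\nu\lesssim nL^8$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The domain of $\Psi(x,\cdot)$ is the image, under $A\mapsto A^2$, of the convex set
\[
\{A\succ0\mid\E h_i(x+A\zeta)<0,\ i=1,\ldots,m\},
\]
which contains all small $A\succ0$.
So the domain is nonempty and connected, and it is clearly open.
At a critical point we have $W=I$.
By Proposition~\ref{prop:key}(iii), every critical point is thus a nondegenerate local minimizer.
Since the sublevel sets are compact, every trajectory of the negative gradient flow converges to one of these isolated points.
Their basins of attraction are open and disjoint and cover the domain.
Hence there is exactly one.
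Smoothness follows from the implicit function theorem.

(ii) and (iii).
Fix $x$ and $\Sigma=\Sigma(x)$.
Use as local coordinates the pair $(u,U)$ representing $(x+\Sigma^{1/2}u,\Sigma^{1/2}(I+U)^2\Sigma^{1/2})$.
The curves \eqref{eq:curve} are straight lines in these coordinates.
Let $k=\Sigma^{1/2}u$.
Let $\gamma(t)=(tu,U(t))$ be the curve of minimizers over $x+tk$, and put $v:=\gamma'(0)$.
For every $Y\in S^n$ we have $D\Psi(\gamma(t))[(0,Y)]=0$, and differentiation gives $D^2\Psi(\gamma(t))[\gamma'(t),(0,Y)]=0$.
Both $\gamma''$ and $\gamma'''$ have the form $(0,Y)$.
The chain rule therefore reduces to
\[
D\Phi(x)[k]=\Psi'_{(u,0)},\qquad D^2\Phi(x)[k,k]=\Psi_v'',\qquad D^3\Phi(x)[k,k,k]=\Psi_v'''.
\]
Since $\|v\|^2\ge\|u\|^2=k^T\Sigma^{-1}k$, Proposition~\ref{prop:key} gives (ii).
It also gives
\[
|D^3\Phi(x)[k,k,k]|\lesssim L^2\|v\|^3\lesssim L^{7/2}D^2\Phi(x)[k,k]^{3/2}.
\]
So $M\Phi$ satisfies both differential inequalities for a suitable $M\lesssim L^7$, with $\nu=M\Theta^2/\alpha\lesssim nL^8$.
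Finally, Lemma~\ref{lem:proper} shows that $\Phi$ tends to $+\infty$ at the boundary of $K$.
\end{proof}

\begin{remark}
The factor $n$ cannot be improved, since every self-concordant barrier for the cube has parameter at least $n$ \cite[Proposition 2.3.6]{NN}.
Even for the single constraint $\sum_jx_j^4\le1$, barriers that are invariant under sign changes need parameter $\Omega(n/\log^2n)$ \cite[Theorem 3]{BCLL}.
\end{remark}

\subsection{An example}
Let $n=m=1$ and $h_1(x)=x^4-1$.
Near $0$, the second and third derivatives of $-\log(1-x^4)$ behave like $12x^2$ and $24x$.
This is why no positive multiple of it is self-concordant.
Formula \eqref{eq:heat} gives
\[
a_1=1-x^4-2x^2\Sigma-\tfrac35\Sigma^2,\qquad\sigma_1^2=(1-x^4)^2+16x^6\Sigma.
\]
The term $2x^2\Sigma$ supplies the curvature that is missing at the origin.
The term $16x^6\Sigma$ forces $\Sigma(x)^{1/2}=O(1-|x|)$ near the endpoints, because $r_1\le2$.

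\section{Path Following for Fractional Programs}\label{sec:5}

We return to \eqref{FP} and add two assumptions.
\begin{itemize}
\item[\textbf{(A2)}] $f\ge0$ and $g>0$ on $K$.
\item[\textbf{(A3)}] We are given $x_0\in\R^n$ and $R\ge2$ such that $\B(x_0,1/R)\subseteq K\subseteq\B(x_0,R)$, and such that $f\le R$ and $1/R\le g\le R$ on $K$.
\end{itemize}
Under {\bf (A1)} and {\bf (A2)}, such an $R$ exists for every $x_0\in\intr K$.
We count arithmetic operations on real numbers.

\subsection{Reduction to an affine ratio}
Let
\[
\Omega:=\{(x,y_1,y_2)\mid x\in K,\ f(x)\le y_1\le3R,\ 1/(4R)\le y_2\le g(x)\}.
\]
Every point of $\Omega$ satisfies $f(x)/g(x)\le y_1/y_2$, with equality at $(x,f(x),g(x))$.
So $\min_\Omega y_1/y_2=r^*$, and the $x$-component of an $\varepsilon$-optimal point of $\Omega$ is $\varepsilon$-optimal for \eqref{FP}.
The set $\Omega$ is defined by $m+4$ convex polynomial inequalities in $n+2$ variables.
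The new problem satisfies {\bf (A1)}--{\bf (A3)} with the point $(x_0,2R,1/(2R))$ and the number $4R$.
Its value of $L$ is $O(L)$, and its value of $N$ is at most $5(2d+1)^2N$.

The CCT $(s,\gamma,t):=(x,y_1,1)/y_2$ turns the objective into the linear function $\gamma$, and it maps $\Omega$ onto
\begin{align*}
\Omega_{\rm CCT}:=\{(s,\gamma,t)\mid{}&0<t\le4R,\ \ tf(s/t)\le\gamma\le3Rt,\\
&tg(s/t)\ge1,\ \ th_i(s/t)\le0,\ i=1,\ldots,m\}.
\end{align*}
Apart from the two bounds involving $R$, this is the epigraph form of the transformed problem in \cite{YJL}.

\begin{corollary}\label{cor:CCT}
Under {\bf (A1)}--{\bf (A3)}, let $F$ be the barrier of Theorem~\ref{thm:barrier} for $\Omega$, and let $\nu$ be its parameter.
Then $c_1(F(s/t,\gamma/t,1/t)-c_2\nu\log t)$ is a self-concordant barrier for $\Omega_{\rm CCT}$ with parameter $\lesssim nL^8$.
\end{corollary}

\begin{proof}
The set $\Omega_{\rm CCT}$ is the section of the cone over $\Omega$ by the hyperplane on which the homogenized coordinate $ty_2$ equals $1$.
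This hyperplane meets the interior of the cone.
Restrict the barrier of Lemma~\ref{lem:sc}(ii) to it.
\end{proof}

Until Theorem~\ref{thm:FP} we work with the lifted problem and restore the original notation.
Thus \emph{$f$ and $g$ are now affine}.
In the original coordinates, the term $-\log t$ becomes $\log g(x)$.
We follow the central path of the transformed problem in these coordinates.
By moving $x$ and $\Sigma$ together, we avoid both the inner minimization and Newton systems.

\subsection{The basic step}
With $\alpha,\Lambda,\Theta$ from Proposition~\ref{prop:key}, set
\[
\kappa:=(16\Theta/\alpha)^2,\qquad\delta:=\alpha/100,\qquad\theta:=\delta/(8\sqrt\kappa),\qquad\eta:=1/(4\Lambda).
\]
We use potentials of two types:
\begin{align*}
\text{(I)}\quad&V(\Sigma):=\Psi(x_0,\Sigma)+\tfrac\lambda2\tr\Sigma,&&\lambda\ge0;\\
\text{(II)}\quad&V(x,\Sigma):=\Psi(x,\Sigma)+\frac{\phi(x)}{g(x)}+\kappa\log g(x),&&\phi\text{ affine}.
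\end{align*}
At $z=(x,\Sigma)\in\cD$, a direction $\Delta=(k,S)$ is measured by the Euclidean norm
\[
\|\Delta\|_z^2:=k^T\Sigma^{-1}k+\tfrac14\tr(\Sigma^{-1}S\Sigma^{-1}S)+\kappa\Big(\frac{\nabla g^Tk}{g(x)}\Big)^2.
\]
For type (I), $x=x_0$ is frozen and $k=0$.
Let $\|\cdot\|_z^*$ be the dual norm, and let $\rho(z):=\|DV(z)\|_z^*$ be the \emph{residual}.
A \emph{step} subtracts from $z$ the gradient of $V$ with respect to $\|\cdot\|_z$, multiplied by $\eta$:
\begin{equation}\label{eq:step}
x^+=x-\eta\Big(\Sigma-\frac{\kappa\,\Sigma\nabla g\nabla g^T\Sigma}{g(x)^2+\kappa\nabla g^T\Sigma\nabla g}\Big)\nabla_xV,\qquad\Sigma^+=\Sigma-4\eta\,\Sigma(\nabla_\Sigma V)\Sigma.
\end{equation}
The first update is omitted for type (I).
This is a natural gradient step in the sense of \cite{Amari}.

\begin{lemma}\label{lem:cost}
A step takes $\lesssim N\log(2L)+n^3$ arithmetic operations.
\end{lemma}

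\begin{proof}
For a multi-index $\mu$ with $|\mu|\le2d$, the moment $y_\mu(t):=\E(x+t\Sigma^{1/2}\xi)^\mu$ is a polynomial in $t^2$ of degree at most $d$.
Integration by parts gives the recursion
\[
y_{\mu+e_j}(t)=x_jy_\mu(t)+t^2\sum_l\mu_l\Sigma_{jl}\,y_{\mu-e_l}(t),
\]
in which the sum has at most $2d$ nonzero terms.
So all the numbers $\int_0^1y_\mu(t)\,dt$ are obtained in $O(d^2)$ operations each.
Each $a_i$ is the inner product of this moment vector with the coefficient vector of $-h_i$.
All the $\sigma_i^2$ cost $O(dN+mn^2)=O(dN)$ operations, and the powers $(r_i^2)^{p/2}$ cost $O(m\log p)$.
Thus $\sum_ir_i^p$ is computed by a straight-line program of length $\lesssim N\log(2L)$.
By the Baur--Strassen theorem \cite{BS}, all its first partial derivatives together cost at most a constant multiple of that length.
The log-determinant contributes $-\Sigma/2$ to $\Sigma(\nabla_\Sigma V)\Sigma$.
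The rest of \eqref{eq:step} needs two matrix products and $O(n^2)$ further operations.
\end{proof}

\begin{lemma}\label{lem:hess}
Let $V$ be of either type, and let $\rho(z)\le\delta$.
Then $W\preceq2I$ and
\[
\tfrac\alpha2\|\Delta\|_z^2\le D^2V(z)[\Delta,\Delta]\le2\Lambda\|\Delta\|_z^2.
\]
Moreover, the differential of $\frac\lambda2\tr\Sigma$ for type {\rm (I)}, and that of $\phi/g$ for type {\rm (II)}, has dual norm at most $2\sqrt\kappa$.
\end{lemma}

\begin{proof}
Write $k=\Sigma^{1/2}u$, $S=2\Sigma^{1/2}U\Sigma^{1/2}$, $v=(u,U)$, and $q=\nabla g^Tk/g(x)$.
Then $\|\Delta\|_z^2=\|v\|^2+\kappa q^2$.
The curve \eqref{eq:curve} has velocity $\Delta$ and acceleration $(0,2\Sigma^{1/2}U^2\Sigma^{1/2})$.
By \eqref{eq:grad},
\begin{equation}\label{eq:lin}
D^2\Psi(z)[\Delta,\Delta]=\Psi_v''-\tr\bigl((W-I)U^2\bigr).
\end{equation}

For type (I), $\rho=\|W+\lambda\Sigma-I\|_F$.
So both $W$ and $\lambda\Sigma$ lie between $0$ and $(1+\delta)I$.
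By \eqref{eq:lin} and Proposition~\ref{prop:key}, $D^2V=D^2\Psi$ lies between $(\alpha-\delta)\|U\|_F^2$ and $(\Lambda+1)\|U\|_F^2$.
The differential of $\frac\lambda2\tr\Sigma$ has dual norm $\lambda\|\Sigma\|_F\le2\sqrt n\le2\sqrt\kappa$.

For type (II), $\|W-I\|_F\le\rho\le\delta$.
So $D^2\Psi$ lies between $(\alpha-\delta)\|v\|^2$ and $(\Lambda+\delta)\|v\|^2$.
Put $\chi:=\phi/g+\kappa\log g$.
Since $D\chi=D_xV-D_x\Psi$, we have $\|D\chi\|_z^*\le\delta+\Theta\le2\Theta$.
Since $\phi$ and $g$ are affine, $D^2(\phi/g)[k,k]=-2q\,D(\phi/g)[k]$, and therefore
\[
D^2\chi[k,k]=\kappa q^2-2q\,D\chi[k].
\]
The last term is at most $4\Theta\kappa^{-1/2}\|\Delta\|_z^2=\frac\alpha4\|\Delta\|_z^2$ in absolute value.
This proves the bounds on $D^2V$.
Finally, $\|D(\phi/g)\|_z^*\le2\Theta+\sqrt\kappa\le2\sqrt\kappa$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $V$ be of either type, and let $\rho(z)\le\delta/2$.
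Then the segment from $z$ to $z^+$ lies in $\cD$, the residual is at most $\rho(z)$ on it, and
\[
\rho(z^+)\le(1-\eta\alpha/8)\rho(z).
\]
If the step is repeated indefinitely, the resulting polygonal path converges to a critical point of $V$ in $\cD$.
Its length in the local norms is at most $10\rho(z)/\alpha$, and the norms along it differ from $\|\cdot\|_z$ by a factor of at most $1.2$.
\end{lemma}

\begin{proof}
A move of length $\epsilon\le1/10$ in $\|\cdot\|_z$ changes $\Sigma$ by a factor within $1\pm2\epsilon$, and $g$ by a factor within $1\pm\epsilon$.
It therefore changes the norm and the dual norm by a factor of at most $1+3\epsilon$.

Let $\rho_0:=\rho(z)$ and $z_t:=z+t(z^+-z)$, so that $\|z_t-z\|_z=t\eta\rho_0$.
Suppose that the segment up to $z_t$, with $t\le1$, lies in $\cD$ and has residual at most $\delta$.
By Lemma~\ref{lem:hess}, the mean $\mathcal H$ of the Hessians of $V$ over this segment has eigenvalues in $[\alpha/4,4\Lambda]$ with respect to $\|\cdot\|_z$.
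With respect to the same norm, the gradient at $z_t$ is the gradient at $z$ multiplied by $I-t\eta\mathcal H$.
Hence
\[
\rho(z_t)\le(1+3t\eta\rho_0)(1-t\eta\alpha/4)\rho_0\le(1-t\eta\alpha/8)\rho_0\le\delta/2.
\]
On such a segment $V$ varies by at most $1$, so $\Psi$ is bounded above independently of $t$.
By Lemma~\ref{lem:proper}, the segment stays in a fixed compact subset of $\cD$.
By continuity, our supposition therefore holds up to $t=1$.

The lengths of the successive steps, each measured at its starting point, sum to at most $\eta\rho_0/(\eta\alpha/8)=8\rho_0/\alpha\le0.04$.
The total distortion of the norms is thus at most $e^{0.12}<1.2$, and the path converges.
Since $V$ stays bounded, the limit lies in $\cD$, and its residual is zero.
\end{proof}

A \emph{correction} consists of $\lceil8/(\eta\alpha)\rceil\lesssim L^2$ steps.
It reduces a residual of at most $\delta/2$ by a factor of at least $2$.
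An \emph{update} multiplies $\lambda$ or $\phi$ by $1-\theta$ or by $1+\theta$, and then performs a correction.
By Lemma~\ref{lem:hess}, the multiplication changes the residual by at most $2\theta\sqrt\kappa=\delta/4$.
So updates preserve the condition $\rho\le\delta/4$.
Since $1/\theta\lesssim\sqrt nL^2$,
\begin{equation}\label{eq:count}
\text{changing $\lambda$ or $\phi$ by a factor $G\ge2$ takes $\lesssim\sqrt n\,L^4\log G$ steps.}
\end{equation}

\subsection{Evaluating the barrier}
Potentials of type (I) do not involve $f$ or $g$.
They show that the barrier of Theorem~\ref{thm:barrier} is computable.

\begin{proposition}\label{prop:eval}
Assume {\bf (A1)}, and let $x_0$ and $R\ge2$ with $\B(x_0,1/R)\subseteq K\subseteq\B(x_0,R)$ be given.
For $0<\varepsilon\le1$, one can compute in $\lesssim\sqrt n\,L^5\log(R/\varepsilon)$ steps a matrix $\Sigma$ with $(x_0,\Sigma)\in\cD$ and $\|W-I\|_F\le\delta/4$ such that $0\le\Psi(x_0,\Sigma)-\Phi(x_0)\le\varepsilon$ and
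\[
|D_x\Psi(x_0,\Sigma)[k]-D\Phi(x_0)[k]|\le\varepsilon\,D^2\Phi(x_0)[k,k]^{1/2}\quad\text{for all }k\in\R^n.
\]
\end{proposition}

\begin{proof}
On $\B(x_0,1/R)$ we have $h_i\le0$, and hence $|h_i-h_i(x_0)|\le|h_i(x_0)|$ by convexity.
Markov's inequality gives $|\partial_e^jh_i(x_0)|\le(4d^2R)^j|h_i(x_0)|$ for unit vectors $e$ and $j\ge1$.
Start from $\lambda=(R/\epsilon_0)^2$ and $\Sigma=\lambda^{-1}I$.
Use Taylor's formula and the bound $\E\|\xi\|^j\le(2dn)^{j/2}$ for $j\le2d$.
If $4d^2\epsilon_0\sqrt{2dn}\le\frac12$, they give
\[
\tau_i+\|b_i\|\lesssim\epsilon_0\sqrt n\,|h_i(x_0)|.
\]
Recall that $\tr H_i\lesssim\tau_i$.
We can therefore choose $\epsilon_0$, depending only on $n,m,d$ and with $1/\epsilon_0\lesssim\sqrt nL$, so that
\[
a_i\ge|h_i(x_0)|/2,\qquad\sigma_i\le2|h_i(x_0)|,\qquad\tr\Gamma_i\le\delta/4.
\]
Then $(x_0,\Sigma)\in\cD$ and all indices are light.
By \eqref{eq:light}, $\rho=\|W\|_F\le\tr W\le\delta/4$.

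Now decrease $\lambda$ by updates.
Throughout, $r_i\le2$, so Lemma~\ref{lem:proper} gives $\|\Sigma\|\le(2\beta^3R)^2$.
Once $\lambda\sqrt n(2\beta^3R)^2\le\delta/4$, replace $\lambda$ by $0$.
This changes the residual by at most $\delta/4$, and one correction restores $\rho\le\delta/4$.
The logarithm of the total factor by which $\lambda$ was decreased in the updates is $\lesssim L\log R$.
By \eqref{eq:count}, we have used $\lesssim\sqrt nL^5\log R$ steps.

With $\lambda=0$, the path of Lemma~\ref{lem:step} leads from the current matrix to $\Sigma(x_0)$ and has length at most $10\rho/\alpha$.
Along it $\|W-I\|_F\le\rho$, so \eqref{eq:lin} bounds the full Hessian of $\Psi$ by $2\Lambda\|v\|^2$ in absolute value.
Integrating along the path and using Theorem~\ref{thm:barrier}(ii), we find that the error in the value is at most $10\rho^2/\alpha$, and that the relative error in the gradient is $O(\Lambda\rho\,\alpha^{-3/2})$.
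Both are at most $\varepsilon$ after $\lesssim\log(2L/\varepsilon)$ further corrections.
\end{proof}

\subsection{The complexity bound}

\begin{theorem}\label{thm:FP}
Let $f,-g,h_1,\ldots,h_m$ be convex polynomials on $\R^n$ of degree at most $2d$, and assume {\bf (A1)}--{\bf (A3)}.
For $0<\varepsilon\le1$, a deterministic algorithm finds $\bar x\in K$ with
\[
\frac{f(\bar x)}{g(\bar x)}\le r^*+\varepsilon
\]
in $\lesssim\sqrt n\,L^5\log(R/\varepsilon)$ steps.
Each step takes $\lesssim N\log(2L)+n^3$ arithmetic operations.
\end{theorem}

\begin{proof}
After the lifting to $\Omega$, we may assume that $f$ and $g$ are affine.
The cost of a step is given by Lemma~\ref{lem:cost}.
For affine $\phi$ and $x,x+k\in K$, direct calculation gives
\begin{equation}\label{eq:ratio}
D(\phi/g)(x)[k]=\frac{g(x+k)}{g(x)}\Big(\frac{\phi(x+k)}{g(x+k)}-\frac{\phi(x)}{g(x)}\Big).
\end{equation}
Suppose that $W\preceq2I$ at $z$ and that $k^T\Sigma^{-1}k\le(2\beta^3)^{-2}$.
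Then $x\pm k\in K$ by Lemma~\ref{lem:proper}, and so $g(x+k)\le2g(x)$.
By \eqref{eq:ratio},
\begin{equation}\label{eq:switch}
\|D(\phi/g)\|_z^*\le8\beta^3\max_K|\phi/g|.
\end{equation}

\emph{Stage 1.}
Compute $\Sigma$ by Proposition~\ref{prop:eval} with accuracy $1$, and set
\[
\phi_0(x):=-\bigl(g(x_0)\nabla_x\Psi(x_0,\Sigma)+\kappa\nabla g\bigr)^T(x-x_0).
\]
The potential of type (II) with $\phi=\phi_0$ satisfies $\nabla_xV(x_0,\Sigma)=0$.
Its residual is therefore $\|W-I\|_F\le\delta/4$.

We need a bound on $\phi_0$.
If $\|k\|<1/R$, then Lemma~\ref{lem:sc}(i) applies at $x_0$ to $k$ or to $-k$, so $D^2F(x_0)[k,k]\le9\nu^2$.
By Theorem~\ref{thm:barrier}(ii) and the comparison of norms in Lemma~\ref{lem:step},
\[
k^T\Sigma^{-1}k\le18\nu^2R^2\|k\|^2/\alpha\quad\text{for all }k\in\R^n.
\]
Together with Proposition~\ref{prop:key}(ii) and {\bf (A3)}, this gives
\[
\max_K|\phi_0/g|\le B:=5\Theta\nu R^4/\alpha+\kappa R^2,\qquad\log B\lesssim L\log R.
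\]

\emph{Stage 2.}
Perform updates with $\phi=t\phi_0$, decreasing $t$ from $1$ until $8\beta^3tB\le\delta/8$.
Then replace $\phi$ by $t_0f$, where $t_0:=\delta/(64\beta^3R^2)$.
Since $0\le f/g\le R^2$ on $K$, inequality \eqref{eq:switch} shows that the residual changes by at most $\delta/4$.
One correction restores $\rho\le\delta/4$.

\emph{Stage 3.}
Perform updates with $\phi=tf$, increasing $t$ from $t_0$ until $t\ge2\kappa/\varepsilon$.
Return the current point $\bar x$.
It is feasible, because the iterates stay in $\cD$.
By Proposition~\ref{prop:eval} and \eqref{eq:count}, the three stages take $\lesssim\sqrt nL^5\log(R/\varepsilon)$ steps.

It remains to bound the error.
For the final potential, let $(\hat x,\hat\Sigma)$ be the limit of the path in Lemma~\ref{lem:step}.
By Lemma~\ref{lem:hess}, the function $tf/g$ varies along this path by at most $2\sqrt\kappa\cdot10\delta/\alpha\le\kappa$.
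By Theorem~\ref{thm:barrier}(i), $\hat\Sigma=\Sigma(\hat x)$.
So $\hat x$ is a critical point of $\Phi+tf/g+\kappa\log g$.

Let $x^*$ be an optimal solution of \eqref{FP}.
Since $\kappa\ge\Theta^2/\alpha$, Theorem~\ref{thm:barrier}(ii) says that $e^{-\Phi/\kappa}$ is concave.
It is also positive, so its tangent function at $\hat x$ is nonnegative on $K$.
This means that $D\Phi(\hat x)[x^*-\hat x]\le\kappa$.
Criticality of $\hat x$ and \eqref{eq:ratio} now give
\[
\frac{g(x^*)}{g(\hat x)}\Big(tr^*-t\frac{f(\hat x)}{g(\hat x)}+\kappa\Big)=\kappa-D\Phi(\hat x)[x^*-\hat x]\ge0.
\]
Hence $f(\hat x)/g(\hat x)\le r^*+\kappa/t$, and therefore $f(\bar x)/g(\bar x)\le r^*+2\kappa/t\le r^*+\varepsilon$.
\end{proof}

\begin{remark}
Like the hierarchy of \cite{YJL}, the method evaluates the data on a moment vector and returns its first moments.
The semidefinite relaxations allow vectors that do not come from measures, which is why extraction there uses SOS-convexity or a rank condition.
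Here the moment vector always comes from a probability measure, so Jensen's inequality holds for every convex polynomial.
Only moments of degree at most $2d$ occur.
\end{remark}

\section{Conclusions}\label{sec:6}

For bounded, strictly feasible systems of convex polynomial inequalities, we have constructed a computable barrier whose parameter is linear in the dimension, up to a polynomial in the degree and in $\log(2mn)$.
Through the Charnes--Cooper transformation, it solves fractional programs of fixed degree in about $\sqrt n$ passes over the data per digit of accuracy, starting from a given interior point.
The operation counts refer to dense input and exact real arithmetic; we have not analyzed bit complexity.
The constants are large and have not been optimized.
We do not know whether the result extends to matrix-convex polynomial inequalities, or to polynomials that are convex only on the feasible set.

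\end{document}
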